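# EXPONENTIALLY MANY LEADING KOOPMAN EIGENPAIRS CAN BE NEEDED TO LEARN DRIFT AND DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral methods such as KoopSDE fit the drift and diffusion of a stochastic differential equation (SDE) to its leading Koopman eigenpairs. Counting unknowns suggests that order $d^2$ eigenpairs should be enough in dimension $d$. We show that exponentially many can be necessary, even when the Lipschitz constant, the ellipticity and the relaxation time are bounded independently of $d$. We study $d/2$ angles driven, through an additive Lipschitz drift, by $d/2$ independent Langevin velocities with stationary tails $e^{-|v|^p}$. For $3/2\le p\le2$, polynomially many leading eigenpairs determine every such SDE. For $1<p<3/2$ and a sufficiently large fixed Lipschitz bound, the worst-case number lies between $(d/2)^{(d-2)/4}$ and $\exp(O(d^{3/2}))$. In this range of $p$, and with bounds depending only on $p$ and $\varepsilon$, knowing the invariant law and $2^{\Omega(d)}$ exact leading eigenpairs does not guarantee a relative error below $1-\varepsilon$ for either coefficient.

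## 1 INTRODUCTION

Slowly decaying modes are a standard summary of a stochastic system with many variables. It is natural to try to recover the equations of motion from them. Consider the $d$-dimensional SDE

$$dX_t=\boldsymbol b(X_t)\,dt+\boldsymbol\sigma(X_t)\,dB_t,\qquad \mathbf D=\boldsymbol\sigma\boldsymbol\sigma^\top. \tag{1}$$

Every Koopman eigenpair $(\lambda,\phi)$ imposes the linear constraint

$$\boldsymbol b\cdot\nabla\phi+\tfrac12\operatorname{tr}(\mathbf D\nabla^2\phi)=\lambda\phi. \tag{2}$$

KoopSDE (Anonymous, 2027) aims to learn the $N$ leading eigenpairs and then fits $(\boldsymbol b,\mathbf D)$ to Eq. (2). It uses $N\le12$ in dimensions up to $10^5$. We ask how far this approach can go if the eigenpairs are exact and $N$ may grow with $d$.

Two obstructions are known. First, Eq. (2) has $d(d+3)/2$ unknowns at each point. Second, products of slow modes can crowd a faster component out of the leading spectrum. For independent components with comparable time scales, both obstructions are polynomial in $d$ (Table 1).

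Table 1: Obstructions to identification from leading eigenpairs.

| Obstruction | Eigenpairs required |
|---|---|
| Number of unknowns | $d(d+3)/2$ real eigenpairs |
| Products of slow modes, with comparable time scales | $d^{O(1)}$ |
| **This paper: exact recovery** | $d^{\Omega(d)}$ |
| **This paper: relative error below $1-\varepsilon$** | $2^{\Omega(d)}$ |

We exhibit a third obstruction. In an irreversible system, a coordinate can stay correlated for a time of order one while every eigenfunction that depends on it has decay rate at least $d^2/4$. To our knowledge, this gives the first superpolynomial lower bound with a fixed product invariant law, discrete spectrum and dimension-free bounds on the coefficients. Our results concern the additive class of Section 3.1, with tail exponent $p\in(1,2]$.

- **Exponential lower bound.** For $p<3/2$, two different SDEs with dimension-free Lipschitz constants share their invariant law and at least $(d/2)^{(d-2)/4}$ leading eigenpairs (Theorem 5.1).
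- **Failure of approximate recovery.** For $p<3/2$, half of the coordinates can be absent from the first $2^{\Omega(d)}$ eigenfunctions. In the worst case, a reconstruction from them is then barely better than the zero estimate (Theorem 5.2).
- **Exact threshold.** For $p\ge3/2$, polynomially many leading eigenpairs suffice throughout the class. For $p<3/2$, $\exp(O(d^{3/2}))$ suffice (Theorem 5.1).

## 2 RELATED WORK

**Identification from eigenpairs.** For scalar diffusions, one eigenpair and the invariant density identify the coefficients (Hansen et al., 1998) and lead to rate-optimal estimators (Gobet et al., 2004). Crommelin & Vanden-Eijnden (2006) fit generators to spectral data, and KoopSDE does so with neural networks and randomized traces. Bal & Uhlmann (2013) reconstruct elliptic operators from order $d^2$ suitably chosen solutions. Klus et al. (2020) read the coefficients from the action of the generator on linear and quadratic functions. In these last two works the functions are chosen. In our problem the ordering of the spectrum dictates them.

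**Limits of spectral summaries.** The closest work is Kozdoba & Mannor (2026), who study how products of slow modes mask faster components. We count products in the same way, but our hidden coordinates are not fast. It is known that eigenvalues and relaxation times can differ for irreversible processes (Chatterjee, 2025; Eberle & Lörler, 2026). Franke et al. (2010) study the spectral gap as the strength of an irreversible drift tends to infinity. Our Lipschitz constants stay bounded.

**Operators with empty spectrum.** A Schrödinger operator with a nonreal linear potential has no spectrum (Herbst, 1979). Lemma 4.1 adapts the classical idea of complex translation associated with this example (Avron & Herbst, 1977). Almog & Helffer (2015) give conditions for a complex potential to have eigenvalues. Lemma 5.4 is a statement of that kind, which we prove directly because we need it uniformly over Lipschitz imaginary parts. We also borrow the unique-neighbor argument for expanders (Sipser & Spielman, 1996) and the Blaschke-product proof of the Müntz–Szász theorem.

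## 3 PRELIMINARIES AND DISCUSSIONS

### 3.1 Problem Setting

Let $d=2q\ge4$, $p\in(1,2]$ and $\kappa\ge1$. Put $W(y)=(1+y^2)^{p/2}$, and let $\nu$ be the probability measure on $\mathbb R$ with density proportional to $e^{-W}$. The state is $(\theta,v)\in\mathbb T^q\times\mathbb R^q$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. This is also the state space of KoopSDE's swing benchmark.

The class $\mathcal A(d,p,\kappa)$ consists of the SDEs

$$d\theta_t=\omega(v_t)\,dt+\sqrt{2a}\,dB_t,\qquad dv_{j,t}=-W'(v_{j,t})\,dt+\sqrt2\,dB'_{j,t}, \tag{3}$$

with independent Brownian motions, where $1\le a\le\kappa$ and

$$\omega(v)=\sum_{j=1}^q\omega_j(v_j),\qquad \omega_j\in C^\infty(\mathbb R;\mathbb R^q),\qquad \operatorname{Lip}(\omega)\le\kappa .$$

Every member has the invariant law $\mu=\mathrm{Unif}(\mathbb T^q)\otimes\nu^{\otimes q}$. Its drift is $(\kappa+2)$-Lipschitz, and $\mathbf D=2\operatorname{diag}(a\mathbf I,\mathbf I)$. Because the $v_j$ can be varied separately,

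$$\sum_j\operatorname{Lip}(k\cdot\omega_j)^2\le\kappa^2|k|^2\qquad(k\in\mathbb R^q). \tag{4}$$

Let $\mathcal K^tf(x)=\mathbb E_xf(X_t)$ act on complex $L^2(\mu)$. An eigenpair satisfies $\mathcal K^t\phi=e^{\lambda t}\phi$ for all $t$, with $\phi\neq0$. Eigenfunctions are smooth by elliptic regularity.

A *list of $N$ leading eigenpairs* consists of linearly independent eigenfunctions with $\operatorname{Re}\lambda_1\ge\dots\ge\operatorname{Re}\lambda_N$ whose span contains every eigenfunction with $\operatorname{Re}\lambda>\operatorname{Re}\lambda_N$. The list *determines* the SDE if the true coefficients are the only continuous real pair $(\boldsymbol b,\mathbf D)$, with $\mathbf D$ symmetric, that satisfies these $N$ instances of Eq. (2).

Let $N^\star(d,p,\kappa)$ be the least $N$ such that every member of the class is determined by each of its lists of $N$ leading eigenpairs. Positive constants $c,C$ may change between lines. They may depend on $p$ and on Lipschitz bounds, but never on $d$.

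### 3.2 Stochastic Koopman Operator

Let $Y$ solve $dY=-W'(Y)dt+\sqrt2\,dB$. For a real Lipschitz function $h$, define a contraction semigroup on $L^2(\nu)$ by

$$T_t^hf(y)=\mathbb E_y\Big[e^{i\int_0^th(Y_s)ds}f(Y_t)\Big].$$

We call $E$ a *rate* of $h$ if $-E$ is an eigenvalue of the generator of $T^h$. Every rate has $\operatorname{Re}E\ge0$. The rates of $h=0$ are $0=E_0<E_1<E_2<\cdots$. Adding a real constant to $h$ shifts all rates by the same imaginary number.

Conditioning on the path of $v$ gives, for each *frequency* $k\in\mathbb Z^q$,

$$\mathcal K^t\big(e^{ik\cdot\theta}f(v)\big)=e^{ik\cdot\theta}\,e^{-a|k|^2t}\Big(\bigotimes_{j=1}^qT_t^{k\cdot\omega_j}\Big)f(v). \tag{5}$$

Hence every member relaxes at the dimension-free rate $\gamma=\min(1,E_1)$:

$$\|\mathcal K^tf-\mu(f)\|\le e^{-\gamma t}\|f-\mu(f)\|.$$

Moreover, no angle is fast. Eq. (4) and the inequality $|\mathbb Ee^{i\xi}|\ge1-\frac12\operatorname{Var}\xi$ give

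$$|\langle\mathcal K^te^{i\theta_l},e^{i\theta_l}\rangle|\ge e^{-\kappa t}\big(1-\tfrac12\kappa^2t^2\operatorname{Var}(\nu)\big). \tag{6}$$

### 3.3 Infinitesimal Generator

Multiplication by $e^{-W/2}$ transforms the generator of $T^h$ into $\partial_y^2-V$, where

$$V=U-ih,\qquad U=\tfrac14W'^2-\tfrac12W''.$$

Put $\alpha=2p-2$ and $r=\frac12+\frac1\alpha$. The function $U$ is even and satisfies

$$U(y)\ge c|y|^\alpha-C,\qquad |U^{(n)}(y)|\le C_n(1+|y|)^{\alpha-n}\quad(n\ge0). \tag{7}$$

The threshold $p=3/2$ corresponds to linear growth of $U$. Let $\beta$ be $\sqrt2$ times a standard Brownian bridge on $[0,1]$.

**Lemma 3.1.** *For $t>0$, the operator $T_t^h$ is trace class, with trace*

$$Z_h(t)=\sum_Ee^{-tE}=\frac1{\sqrt{4\pi t}}\int_{\mathbb R}\mathbb E\exp\Big(-t\int_0^1V(y+\sqrt t\beta_s)\,ds\Big)dy. \tag{8}$$

*The sum runs over the rates of $h$ with algebraic multiplicity and may be empty. Writing $Z=Z_0$, we have*

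$$\sum_E|e^{-tE}|\le\|T_t^h\|_1\le Z(t)\le C(1+t^{-r}),\qquad \sum_{\operatorname{Re}E>\Lambda}|e^{-tE}|\le e^{-\Lambda t/2}Z(t/2). \tag{9}$$

**Lemma 3.2.** *For $\Lambda\ge1$, a member of $\mathcal A(d,p,\kappa)$ has at most*

$$\min\big\{Ce^\Lambda q^{\Lambda/\gamma},\ (C\Lambda^{r+1/2})^q\big\}$$

*linearly independent eigenfunctions with $\operatorname{Re}\lambda\ge-\Lambda$.*

*Proof.* See Appendix A.1 for both lemmas. By Lemma 3.2, hiding an angle from superpolynomially many eigenfunctions requires the decay rate of every eigenfunction that depends on it to diverge with $d$. For a reversible process, Eq. (6) and the spectral theorem would rule this out.

## 4 METHODOLOGY

The construction has two stages. The first uses one velocity to remove all eigenvalues at one frequency. The second shares $q$ velocities among exponentially many frequencies.

### 4.1 Removing One Frequency

For $p<3/2$, the function $U$ grows sublinearly and has a harmonic extension to the upper half-plane. We take its harmonic conjugate as the coupling.

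**Lemma 4.1.** *Let $1<p<3/2$. There is a smooth, odd, nonzero Lipschitz function $g$, depending only on $p$, such that $T_t^g$ and $T_t^{-g}$ have spectral radius zero for all $t>0$.*

*Proof.* See Appendix A.2.

For $u\in\mathbb R^q$ and a matrix $\mathbf M\in\mathbb R^{q\times q}$ with columns $m_j$, set

$$\omega(v)=u+\sum_{j=1}^qm_j\,g(v_j),\qquad\text{so that}\qquad \operatorname{Lip}(\omega)\le\|\mathbf M\|_{\rm op}\operatorname{Lip}(g). \tag{10}$$

We say that $\mathbf M$ *covers* $k$ if $k\cdot m_j=\pm1$ for some $j$.

**Corollary 4.2.** *For the drift in Eq. (10) and any $a\ge1$, let $\phi$ be an eigenfunction with $\operatorname{Re}\lambda\ge-\Lambda$. Its Fourier component at $k$ vanishes whenever $k$ is covered or $|k|^2>\Lambda$. The same holds for generalized eigenfunctions.*

*Proof.* If $k$ is covered, one factor in Eq. (5) has spectral radius zero and the others are contractions. If $|k|^2>\Lambda$, the restriction of $\mathcal K^1$ to frequency $k$ has norm less than $e^{-\Lambda}$. In both cases $\mathcal K^1-e^\lambda$ is invertible at that frequency. ∎

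### 4.2 Removing All Low Frequencies

The columns $m_j=e_1/j$ cover every $k$ with $1\le|k_1|\le q$, and they give $\|\mathbf M\|_{\rm op}\le\pi/\sqrt6$. This hides one angle. To hide all angles, we must cover a ball of lattice points with only $q$ columns and bounded operator norm.

**Lemma 4.3.** *There is an absolute constant $\delta>0$ such that, for every $q$, some $\mathbf M\in\mathbb R^{q\times q}$ with $\|\mathbf M\|_{\rm op}\le2^{11}$ covers every $k\in\mathbb Z^q$ with $0<|k|^2\le\delta q$.*

*Proof.* See Appendix A.3. The constants are not optimized.

**Remark 1.** In both constructions, the shared leading eigenvalues are real and their eigenfunctions can be chosen real and orthonormal. The diffusion matrices are diagonal. These examples therefore fit KoopSDE's parameterizations of eigenpairs and diffusion.

**Remark 2.** The lower bounds concern reconstruction from leading eigenpairs and $\mu$. These data determine the population loss of KoopSDE's second stage when its first stage returns exact leading eigenpairs. The bounds do not apply to estimators that use other information, such as the angular increments.

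## 5 THEORETICAL ANALYSIS

**Theorem 5.1.** *Fix $p\in(1,2]$ and $\kappa\ge1$. There is $C=C(p,\kappa)$ such that the following hold for every even $d\ge4$.*

*(i) If $p\ge3/2$, then $d(d+3)/2\le N^\star(d,p,\kappa)\le d^C$.*

*(ii) If $p<3/2$ and $\kappa\ge\pi\operatorname{Lip}(g)/\sqrt6$, then*

$$(d/2)^{(d-2)/4}<N^\star(d,p,\kappa)\le\exp(Cd^{3/2}).$$

*The lower bound in (ii) is witnessed by two members of the class with different drifts and the same leading eigenpairs.*

*Proof.* See Appendices A.4 and A.8. The lower bound in (ii) thus holds even for a learner who knows the class and $\mu$. The upper bounds give uniqueness among all continuous coefficients.

We next turn to approximate recovery. We use the population versions of KoopSDE's relative errors, with the Frobenius norm for matrices:

$$\mathrm{RelErr}_b=\frac{\|\widetilde{\boldsymbol b}-\boldsymbol b\|_{L^2(\mu)}}{\|\boldsymbol b\|_{L^2(\mu)}},\qquad \mathrm{RelErr}_D=\frac{\|\widetilde{\mathbf D}-\mathbf D\|_{L^2(\mu)}}{\|\mathbf D\|_{L^2(\mu)}}.$$

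**Theorem 5.2.** *Let $1<p<3/2$ and $0<\varepsilon<1$. There are $c=c(p)>0$ and $\kappa=\kappa(p,\varepsilon)$ such that, for every even $d\ge4$, two members of $\mathcal A(d,p,\kappa)$ have the following properties.*

*(i) For every $N\le2^{\lfloor cd\rfloor}$, they have the same lists of $N$ leading eigenpairs. No eigenfunction in these lists depends on $\theta$.*

*(ii) Every $\widetilde{\boldsymbol b}$ has $\mathrm{RelErr}_b\ge1-\varepsilon$ for at least one of them. Every $\widetilde{\mathbf D}$ has $\mathrm{RelErr}_D\ge1-\varepsilon$ for at least one of them.*

*Proof.* See Appendix A.4. For comparison, the zero estimate has relative error exactly one.

The upper bounds rest on three lemmas. Call a frequency $k$ *$\Lambda$-visible* if each $k\cdot\omega_j$ has two distinct rates $\rho_j,\rho_j'$ such that

$$a|k|^2+\sum_j\operatorname{Re}\rho_j+\max_j\operatorname{Re}\rho_j'\le\Lambda.$$

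Let $\mathcal E=\{e_l:1\le l\le q\}\cup\{e_l+e_m:l<m\}$.

**Lemma 5.3.** *Suppose that $\Lambda\ge2E_2$ and that every vector of $\mathcal E$ has a $\Lambda$-visible positive integer multiple. Then the eigenpairs with $\operatorname{Re}\lambda\ge-\Lambda$ determine the SDE.*

**Lemma 5.4.** *Let $3/2\le p\le2$ and $L>0$. There is $C=C(p,L)$ such that every real $h$ with $\operatorname{Lip}(h)\le L$ has two distinct rates with real parts at most $C$. It also has a rate with real part at most $C\operatorname{Lip}(h)^2$.*

**Lemma 5.5.** *Let $1<p\le2$ and $L>0$. There is $C=C(p,L)$ with the following property. Let $h$ be real with $\operatorname{Lip}(h)\le L$, and let $K\ge2$ be an integer. Let $\mathcal B$ be the set of $n\in\{1,\dots,K\}$ for which $nh$ has fewer than two distinct rates with real part at most $CK^3$. Then*

$$\sum_{n\in\mathcal B}\frac1n\le C\operatorname{Lip}(h).$$

*Proof.* See Appendices A.5–A.7. Lemma 5.4 says that no Lipschitz coupling can remove a frequency when $p\ge3/2$. Lemma 5.5 limits how many multiples of a frequency one velocity can remove for any $p$.

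## 6 EXAMPLES

We report no numerical experiments. Table 2 evaluates the lower bound of Theorem 5.1(ii), which comes from the two systems

$$\omega^\pm(v)=\pm e_1\sum_{j=1}^q\frac{g(v_j)}j,\qquad a=1. \tag{11}$$

Table 2: Numbers of eigenpairs. The last row concerns the systems in Eq. (11), which are not KoopSDE's benchmarks.

| | $d=100$ | $d=1{,}000$ | $d=100{,}000$ |
|---|---|---|---|
| Used by KoopSDE | 9 | 12 | 12 |
| Unknowns per point | 5,150 | 501,500 | about $5\times10^9$ |
| Shared by the two systems | $>10^{41}$ | $>10^{673}$ | $>10^{117{,}000}$ |

The system with $\omega=0$ and $a=1$ has the same invariant law and the same noise. By Lemmas 3.2 and 5.3, polynomially many leading eigenpairs determine it. The exponential cost is therefore caused by the irreversible drift of a single coordinate.

## 7 CONCLUSION

Dimension-free bounds on the Lipschitz constant, ellipticity and relaxation time do not ensure that polynomially many leading eigenpairs identify an SDE, even approximately. In the additive class studied here, and for large fixed $\kappa$, a polynomial guarantee holds exactly when $p\ge3/2$. Better optimization or trace estimation cannot remove this obstruction, because the eigenpairs in our examples are exact.

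**Future work.** For $p<3/2$, we have not determined the order of $\log N^\star$ between $d\log d$ and $d^{3/2}$. Our upper bounds also use additivity. We do not know whether a nonadditive Lipschitz drift with Gaussian velocities can require superpolynomially many eigenpairs.

## A THEORETICAL PROOFS

We use the following standard facts.

- The eigenvalues of a trace-class operator, with algebraic multiplicity, sum to its trace (Lidskii). Their moduli sum to at most its trace norm (Weyl). Also, $|\operatorname{tr}(A_1\cdots A_n)|\le\prod_j\|A_j\|_n$ for Schatten norms. See Simon (2005).
- For a compact $C_0$-semigroup and $t>0$, the nonzero eigenvalues at time $t$ are the numbers $e^{t\lambda}$, where $\lambda$ runs over the eigenvalues of the generator. Algebraic multiplicities add when these numbers coincide. See Engel & Nagel (2000).

### A.1 Proofs of Lemmas 3.1 and 3.2

By the Girsanov and Itô formulas, $T_t^h$ is unitarily equivalent to the operator on $L^2(\mathbb R)$ with Feynman–Kac kernel

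$$p_t^h(y,y')=\frac{e^{-(y-y')^2/4t}}{\sqrt{4\pi t}}\ \mathbb E\exp\Big(-t\int_0^1V\big((1-s)y+sy'+\sqrt t\beta_s\big)ds\Big).$$

Clearly $|p_t^h|\le p_t^0$. Jensen's inequality in $s$ and Eq. (7) give

$$\|T^0_{t/2}\|_2^2=\int p_t^0(y,y)\,dy\le(4\pi t)^{-1/2}\int e^{-tU}dy\le Ce^{Ct}t^{-r}.$$

Hence $\|T_t^h\|_1\le\|T_{t/2}^h\|_2^2\le\|T^0_{t/2}\|_2^2=Z(t)$. The trace of $(T^h_{t/2})^2$ is

$$\iint p^h_{t/2}(y,y')\,p^h_{t/2}(y',y)\,dy'dy=\int p_t^h(y,y)\,dy.$$

Lidskii's theorem now gives Eq. (8). Weyl's inequality and the fact that $Z$ decreases give the first part of Eq. (9). The second part follows from $|e^{-tE}|\le e^{-\Lambda t/2}|e^{-tE/2}|$ for $\operatorname{Re}E>\Lambda$.

For Lemma 3.2, put $\vartheta(t)=\sum_{n\in\mathbb Z}e^{-n^2t}$. Eq. (5) gives $\|\mathcal K^t\|_1\le(\vartheta(t)Z(t))^q$. By Weyl's inequality, the number of eigenfunctions in question is at most $e^{\Lambda t}(\vartheta(t)Z(t))^q$ for every $t>0$. We have $\vartheta Z\le1+Ce^{-\gamma t}$ for $t\ge1$, and $\vartheta Z\le Ct^{-r-1/2}$ for $t\le1$. The two bounds follow from the choices $t=1+\gamma^{-1}\log q$ and $t=1/\Lambda$. ∎

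### A.2 Proof of Lemma 4.1

Since $\alpha<1$, the integral

$$F(z)=\frac1{\pi i}\int_{\mathbb R}U(s)\Big(\frac1{s-z}-\frac s{1+s^2}\Big)ds$$

defines a holomorphic function on $\operatorname{Im}z>0$. Its real part is the Poisson integral of $U$. Integration by parts gives

$$F^{(n)}(z)=\frac1{\pi i}\int\frac{U^{(n)}(s)}{s-z}\,ds\qquad(n\ge1).$$

Each of these derivatives is bounded in the half-plane. On $|s-\operatorname{Re}z|\le1$, subtract $U^{(n)}(\operatorname{Re}z)$ and use the boundedness of $U^{(n)}$ and $U^{(n+1)}$. On the complement, use Hölder's inequality, since Eq. (7) puts $U^{(n)}$ in $L^m$ for some finite $m>1$.

Thus $F$ extends smoothly to the real line, where $F=U-ig$ with $g$ real, smooth and Lipschitz. Since $U$ is even, $F(-\bar z)=\overline{F(z)}$, so $g$ is odd.

The Poisson integral of $|s|^\alpha$ is homogeneous of degree $\alpha$. It is continuous and positive on the closed upper unit semicircle. Eq. (7) therefore gives

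$$\operatorname{Re}F(z)\ge c|z|^\alpha-C\qquad(\operatorname{Im}z\ge0).$$

Fix $t>0$ and a continuous path $\beta$. The function

$$z\longmapsto\exp\Big(-t\int_0^1F(z+\sqrt t\beta_s)\,ds\Big)$$

is holomorphic in the upper half-plane and continuous on its closure. It is $O(e^{-c't|z|^\alpha})$ there. By Cauchy's theorem, its integral over $\mathbb R$ is zero.

The double integral in Eq. (8) converges absolutely, so Fubini's theorem gives $Z_g(t)=0$ for every $t>0$. Hence $\operatorname{tr}(T_t^g)^n=0$ for all $n\ge1$. The Fredholm determinant

$$\det(I-zT_t^g)=\exp\Big(-\sum_{n\ge1}\frac{z^n}{n}\operatorname{tr}(T_t^g)^n\Big)$$

therefore equals one for small $z$, and so for all $z$. Thus the compact operator $T_t^g$ has no nonzero eigenvalue. Complex conjugation gives the same conclusion for $-g$. Finally, $g\ne0$ because $T^0_t1=1$. ∎

### A.3 Proof of Lemma 4.3

We use the scales $s=0,1,\dots$ with $16^s\le\delta q$. If there are none, take $\mathbf M=0$. Put

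$$w_s=\frac1{(s+1)(s+2)},\qquad D_s=\frac{32}{w_s},\qquad B_s=2^{12}8^s.$$

Then $\sum_{s\ge0}w_s=1$ and $\sum_{s\ge0}D_s2^{-s}=512$. For small $\delta$, every scale in use satisfies $B_s\le2^{12}(\delta q)^{3/4}\le q$.

**Step 1: partitions.** We claim that, at each scale $s$, there are $D_s$ partitions of $\{1,\dots,q\}$ into $\lceil q/B_s\rceil$ blocks of size at most $B_s$ with the following property. For every set $S$ with

$$1\le n:=|S|\le\delta q\,16^{-s}/w_s, \tag{12}$$

in at least one partition fewer than $w_sn$ elements of $S$ share a block with another element of $S$.

Choose the partitions independently, by applying uniform random permutations to a fixed partition. Fix $S$ and put $x=n/q$, so that $x\le2\delta\le1/2$. In one partition, reveal the positions of the elements of $S$ in turn. Given the past, each lands in an occupied block with probability at most $nB_s/(q-n)\le2xB_s$.

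If at least $w_sn$ elements share blocks, at least $m=\lceil w_sn/2\rceil$ such collisions occur. This has probability at most

$$\binom nm(2xB_s)^m\le\Big(\frac{4exB_s}{w_s}\Big)^m.$$

By Eq. (12), for a sufficiently small absolute $\delta$,

$$\frac{4ex^{7/8}B_s}{w_s}\le2^{14}e\,\delta^{7/8}\,2^{-s/2}w_s^{-15/8}\le1\qquad\text{for all }s.$$

One partition therefore fails for $S$ with probability at most $x^{w_sn/16}$. All $D_s$ fail with probability at most $x^{2n}$. There are at most $(e/x)^n$ sets of size $n$. The total failure probability is at most $\sum_{n\ge1}(2e\delta)^n<1$, which proves the claim.

**Step 2: the matrix.** Since $B_s$ is a power of two, there is a Hadamard matrix of order $B_s$. Assign distinct rows $\chi_j$ of it to the $3\cdot4^s$ integers $j\in[4^s,4^{s+1})$. For each partition at scale $s$, each block and each such $j$, create one column by placing $\chi_j/j$ on the block and zeros elsewhere. If the block has fewer than $B_s$ elements, use the initial entries of $\chi_j$.

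The number of columns is at most

$$\sum_sD_s\cdot\frac{2q}{B_s}\cdot3\cdot4^s\le\frac{6\cdot512}{2^{12}}\,q<q.$$

Add zero columns to obtain a square matrix $\mathbf M$.

The outer products of all rows of the Hadamard matrix sum to $B_s\mathbf I$. So one partition contributes to $\mathbf M\mathbf M^\top$ a block-diagonal matrix of norm at most $B_s16^{-s}=2^{12-s}$. Consequently,

$$\|\mathbf M\|_{\rm op}^2\le2^{12}\sum_sD_s2^{-s}\le2^{21}.$$

**Step 3: covering.** Let $0<|k|^2\le\delta q$. Let $S$ be the support of $k$, and put $S_s=\{l:4^s\le|k_l|<4^{s+1}\}$. Since $\sum_s w_s=1$, some $s$ has $|S_s|\ge w_s|S|>0$. The inequality $16^s|S_s|\le\delta q$ shows that this scale is in use and that Eq. (12) holds.

By Step 1, some partition has a block that meets $S$ in exactly one element $l$, with $l\in S_s$. The column for this block and $j=|k_l|$ has inner product $\pm1$ with $k$. ∎

### A.4 Proofs of the Lower Bounds in Theorem 5.1 and of Theorem 5.2

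Suppose that two systems have the same eigenpairs in the region $\operatorname{Re}\lambda\ge-\Lambda$, and that at least $N$ of these eigenfunctions are independent. Then every list of $N$ leading eigenpairs lies in that region, so the two systems have the same lists. We use this observation twice.

**Theorem 5.1(i).** Take $\omega=0$ and a list of $N<d(d+3)/2$ real eigenpairs. At each point, Eq. (2) is a linear system with more unknowns than equations. On the open set where its rank is maximal, its kernels form a nonzero smooth vector bundle. Adding a small, nonzero, compactly supported section of this bundle to $(\boldsymbol b,\mathbf D)$ gives a second solution.

**Theorem 5.1(ii).** The systems in Eq. (11) are distinct, and they belong to the class by Eq. (10). A frequency with $k_1\ne0$ is either covered or has $|k|^2>q^2$. By Corollary 4.2, all eigenfunctions with $\operatorname{Re}\lambda\ge-q^2$ are independent of $\theta_1$. By Eq. (5), the two semigroups agree on such functions.

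The common eigenfunctions include $e^{ik\cdot\theta}$ whenever $k_1=0$ and $|k_l|\le\sqrt q$ for all $l$. Their number is

$$(2\lfloor\sqrt q\rfloor+1)^{q-1}\ge q^{(q-1)/2}=(d/2)^{(d-2)/4}.$$

**Theorem 5.2.** Define $\omega$ by Eq. (10), with $\mathbf M$ from Lemma 4.3 and $u=(R,\dots,R)$. Take $\kappa\ge\max(1,2^{11}\operatorname{Lip}(g))$. The first system has angular drift $\omega$ and $a=1$. The second has angular drift $-\omega$ and $a=\kappa$.

By Corollary 4.2, their eigenfunctions with $\operatorname{Re}\lambda\ge-\delta q$ depend only on $v$. The semigroups agree on such functions. Let $f_1$ be the eigenfunction of $T^0$ with rate $E_1$, and put $m=\lfloor q\min(1,\delta/E_1)\rfloor$. The $2^m$ products $\prod_{j\in J}f_1(v_j)$, for $J\subset\{1,\dots,m\}$, are orthogonal eigenfunctions with eigenvalues at least $-\delta q$. This proves (i).

For two nonzero targets $A$ and $A'$, the triangle inequality shows that any estimate has relative error at least $\|A-A'\|/(\|A\|+\|A'\|)$ for one of them. Since $g$ is odd, $\|\omega\|^2_{L^2(\mu)}\ge qR^2$. For the drifts and the diffusion matrices, this ratio is therefore at least

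$$\frac R{\sqrt{R^2+\nu(W'^2)}}\qquad\text{and}\qquad\frac{\kappa-1}{\sqrt2+\sqrt{1+\kappa^2}},$$

respectively. Both exceed $1-\varepsilon$ once $R$ and $\kappa$ are large in terms of $p$ and $\varepsilon$. This proves (ii). ∎

### A.5 Proof of Lemma 5.3

Subtract the true generator from that of another solution of Eq. (2). The difference has the form

$$Q=\sum A_{lm}\partial_{\theta_l}\partial_{\theta_m}+\sum\xi_l\partial_{\theta_l}+\sum R_{lj}\partial_{\theta_l}\partial_{v_j}+\sum P_{jm}\partial_{v_j}\partial_{v_m}+\sum\zeta_j\partial_{v_j}.$$

Its coefficients are real and continuous, and $A$ and $P$ are symmetric. It annihilates all eigenfunctions with $\operatorname{Re}\lambda\ge-\Lambda$. It suffices to show that each coefficient vanishes on a dense set. By ODE uniqueness, no one-dimensional eigenfunction vanishes on an interval.

**Velocity coefficients.** Let $f_1,f_2$ be real eigenfunctions of $T^0$ with rates $E_1,E_2$. Since these rates are nonzero, neither function is constant on an interval. Applying $Q$ to $f_n(v_j)$ gives

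$$P_{jj}f_n''(v_j)+\zeta_jf_n'(v_j)=0,\qquad n=1,2.$$

Suppose that the determinant $f_1''f_2'-f_2''f_1'$ vanished on an interval. Then $f_2=c_1f_1+c_2$ on a subinterval. Applying the generator gives $E_2(c_1f_1+c_2)=c_1E_1f_1$ there. This forces $c_1=0$, so $f_2$ is constant there, a contradiction. Hence $P_{jj}=\zeta_j=0$. Applying $Q$ to $f_1(v_j)f_1(v_m)$ then gives $P_{jm}=0$ for $j\neq m$.

**Remaining coefficients.** Let $k$ be $\Lambda$-visible. Let $\psi_j,\tilde\psi_j$ be eigenfunctions of $T^{k\cdot\omega_j}$ with rates $\rho_j,\rho_j'$. By Eq. (5), $Q$ annihilates $e^{ik\cdot\theta}\prod_j\psi_j(v_j)$. On a dense open set, this gives

$$-k^\top Ak+i\,\xi\cdot k+i\sum_j(k^\top R)_j\frac{\psi_j'(v_j)}{\psi_j(v_j)}=0. \tag{13}$$

The same identity holds when any one $\psi_j$ is replaced by $\tilde\psi_j$. These two functions have different rates, so they are not proportional on any interval. Their logarithmic derivatives thus differ on a dense open set. Subtracting the two identities gives $k^\top R=0$.

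The real and imaginary parts of Eq. (13) now give $k^\top Ak=0$ and $\xi\cdot k=0$. Letting $k$ run over the given multiples of the vectors in $\mathcal E$ yields $R=0$, $\xi=0$ and $A=0$. ∎

### A.6 Proof of Lemma 5.4

Here $\alpha\ge1$. We may assume $h(0)=0$. All constants below are uniform over such $h$ with $\operatorname{Lip}(h)\le L$.

**Step 1: short times.** Put $S(t)=\int e^{-tV(y)}dy$. We claim that

$$|\sqrt{4\pi t}\,Z_h(t)-S(t)|\le C\sqrt t\qquad(0<t\le1). \tag{14}$$

Let $b=\max_s|\beta_s|$. For $|y'-y|\le\sqrt t\,b$, Eq. (7) gives

$$|V(y')-V(y)|\le C\sqrt t\,b\,(1+|y|+b)^{\alpha-1},\qquad U(y')\ge c(|y|-b)_+^\alpha-C.$$

Use these bounds in Eq. (8), together with $|e^{-z}-e^{-z'}|\le|z-z'|\max(|e^{-z}|,|e^{-z'}|)$. The left side of Eq. (14) is then at most

$$Ct^{3/2}\,\mathbb E\Big[b\int(1+|y|+b)^{\alpha-1}e^{-ct(|y|-b)_+^\alpha}dy\Big]\le Ct^{3/2}\cdot t^{-1}\,\mathbb E\big[b(1+b)^\alpha\big].$$

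The last expectation is finite, which proves the claim.

**Step 2: the trace becomes large.** We show that for every $M\ge1$ there is $t_0>0$, independent of $h$, with $\max_{[t_0,1]}|Z_h|\ge M$.

For large real $z$, we have $\operatorname{Re}(z+V(y))\ge1+c|y|$, while $|\operatorname{Im}V(y)|\le L|y|$. Hence $|\arg(z+V)|\le\varphi$ for a constant $\varphi<\pi/2$. Choose $\sigma>1$ with $\sigma\varphi<\pi/2$. Then $(z+V)^{-\sigma}$ is integrable, and its real part is at least $\cos(\sigma\varphi)|z+V|^{-\sigma}$. By Fubini's theorem, and keeping only $|y|\le1$ in the last step,

$$\operatorname{Re}\int_0^\infty t^{\sigma-1}e^{-zt}S(t)\,dt=\Gamma(\sigma)\int\operatorname{Re}(z+V)^{-\sigma}dy\ge cz^{-\sigma}. \tag{15}$$

Suppose that $|Z_h|<M$ on $[t_0,1]$. Then Eq. (14) gives $|S(t)|\le CM\sqrt t$ there. By Eq. (7), also $|S(t)|\le C/t$ for $t\le1$ and $|S(t)|\le Ce^{Ct}$ for $t\ge1$. For large $z$, the left side of Eq. (15) is therefore at most

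$$Ct_0^{\sigma-1}+CMz^{-\sigma-1/2}+Ce^{-z/2}.$$

Choosing first $z$ large and then $t_0$ small contradicts Eq. (15).

**Step 3: two distinct rates.** Choose $\Lambda(M)$ so that $e^{-\Lambda(M)t_0/2}Z(t_0/2)\le1$. By Eq. (9) and Step 2, at least $M-1$ rates, counted with multiplicity, have real part at most $\Lambda(M)$.

In particular, some rate has real part at most $\Lambda(2)$. By Eq. (9), at most $e^{\Lambda(2)}Z(1)$ rates do. Taking $M>e^{\Lambda(2)}Z(1)+1$ gives another rate, with real part in $(\Lambda(2),\Lambda(M)]$.

**Step 4: weak coupling.** Put $\ell=\operatorname{Lip}(h)$. By Step 3, the last assertion needs proof only for small $\ell$. The case $\ell=0$ is immediate.

Since $\alpha\ge1$, there is $c_0>0$ with $U(y)-c_0|y|\ge c|y|^\alpha-C$. For complex $z$ with $|z|\ell\le c_0$, the kernel $p_1^{zh}$ is dominated by the Feynman–Kac kernel of $U-c_0|y|$. That kernel is square integrable, as in Appendix A.1. So $z\mapsto T_1^{zh}$ is holomorphic and uniformly bounded on this disc. The Schwarz lemma gives $\|T_1^{zh}-T_1^0\|\le C|z|\ell$.

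The eigenvalue $1$ of $T_1^0$ is simple and isolated. Hence, for $|z|\ell\le c_1$, the operator $T_1^{zh}$ has exactly one eigenvalue $\tau(z)$ in a fixed small disc about $1$, and $\tau$ is holomorphic. Complex conjugation gives $\tau(-z)=\overline{\tau(z)}$ for real $z$.

The function $\tau(z)\tau(-z)-1$ is even, bounded and zero at the origin, so it is $O(|z|^2\ell^2)$. At $z=1$ we obtain $|\tau(1)|^2\ge1-C\ell^2$. For small $\ell$, the corresponding rate has real part at most $C\ell^2$. ∎

### A.7 Proof of Lemma 5.5

Assume $h(0)=0$ and $\ell=\operatorname{Lip}(h)>0$, since the case $\ell=0$ is immediate. Put $h_0=h/\ell$ and $\Lambda=C_\ast K^3$, where $C_\ast$ will be large. We define $\mathcal B$ with this $\Lambda$. Increasing $C_\ast$ afterwards only shrinks $\mathcal B$.

**Step 1: complex time.** For real $\eta$ and $t>0$, let $G(t,\eta)=Z_{\eta h_0/t}(t)$. By Eq. (8),

$$G(t,\eta)=\frac1{\sqrt{4\pi t}}\int\mathbb E\exp\Big(\int_0^1(-tU+i\eta h_0)(y+\sqrt t\beta_s)\,ds\Big)dy. \tag{16}$$

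The self-adjoint semigroup $T_t^0$ is defined for $\operatorname{Re}t>0$. There the functions

$$G_m(t)=\operatorname{tr}\big(T^0_{t/m}\,e^{i\eta h_0/m}\big)^m$$

are holomorphic, and $|G_m(t)|\le\|T^0_{t/m}\|_m^m=Z(\operatorname{Re}t)$.

For real $t$, $G_m(t)$ is given by Eq. (16) with the integral of $h_0$ replaced by a Riemann sum. So $G_m(t)\to G(t,\eta)$ by dominated convergence. By Vitali's theorem, $G(\cdot,\eta)$ extends holomorphically to $\operatorname{Re}t>0$, with $|G(t,\eta)|\le Z(\operatorname{Re}t)$.

**Step 2: detecting two rates.** Define

$$\Delta_\eta(t)=G(t,\eta)\,G(3t,3\eta)-G(2t,2\eta)^2.$$

The strict Cauchy–Schwarz inequality gives $\Delta_0(1)=Z(1)Z(3)-Z(2)^2>0$. Since $|h_0(y)|\le|y|$, Eq. (16) gives $|G(t,\eta)-Z(t)|\le C|\eta|$ for $1\le t\le3$. There are therefore constants $\eta_0,c_2>0$ such that

$$|\Delta_\eta(1)|\ge c_2\qquad(|\eta|\le\eta_0). \tag{17}$$

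Let $n\in\mathcal B$. If $\eta=n\ell t$, then

$$\Delta_\eta(t)=Z_{nh}(t)Z_{nh}(3t)-Z_{nh}(2t)^2.$$

The rates with real part at most $\Lambda$ contribute to $Z_{nh}$ either nothing or a multiple of a single exponential. The expression above vanishes for such a function. Bounding the remaining terms by Eq. (9) gives

$$|\Delta_{n\ell t}(t)|\le6e^{-\Lambda t/2}Z(t/2)^2. \tag{18}$$

For large $C_\ast$, Eqs. (17) and (18) at $t=1$ show that every $n\in\mathcal B$ has $n\ell>\eta_0$.

**Step 3: counting approximate zeros.** Fix $\eta=\eta_0/2$. For $n\in\mathcal B$ put $z_n=n\ell/\eta$, so that $2<z_n\le CK$. On the half-plane $\operatorname{Re}z\ge1/2$, define

$$f(z)=z^{-4r}\Delta_\eta(1/z).$$

There $\operatorname{Re}(1/z)\ge1/(2|z|^2)$. Eqs. (9), (17) and (18) therefore give

$$|f|\le C_1,\qquad|f(1)|\ge c_2,\qquad|f(z_n)|\le Ce^{-c\Lambda/K}\quad(n\in\mathcal B).$$

Consider the Blaschke product for this half-plane,

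$$\Pi(z)=\prod_{n\in\mathcal B}\frac{z-z_n}{z+z_n-1},$$

and let $\Pi_n$ be the same product with factor $n$ omitted. We have $|\Pi_n|\le1$ in the half-plane, and

$$|\Pi_n(z_n)|\ge\prod_{m\in\mathcal B\setminus\{n\}}\frac{|n-m|}{n+m}\ge(2K)^{-K}.$$

The function $J=\sum_{n\in\mathcal B}f(z_n)\Pi_n/\Pi_n(z_n)$ agrees with $f$ at every $z_n$. If $C_\ast$ is large enough, then for all $K\ge2$,

$$|J|\le CK(2K)^Ke^{-cC_\ast K^2}\le c_2/2.$$

The quotient $(f-J)/\Pi$ is holomorphic and bounded, and $|\Pi|=1$ on the boundary line. By the maximum principle, its modulus is at most $C_1+c_2/2$. Evaluating at $z=1$ gives

$$\frac{c_2}2\le\Big(C_1+\frac{c_2}2\Big)\prod_{n\in\mathcal B}\Big(1-\frac1{z_n}\Big).$$

Hence $\sum_{n\in\mathcal B}1/z_n\le C$, that is, $\sum_{n\in\mathcal B}1/n\le C\ell$. ∎

### A.8 Proofs of the Upper Bounds in Theorem 5.1

If $N$ exceeds the count in Lemma 3.2, every list of $N$ leading eigenpairs spans all eigenfunctions with $\operatorname{Re}\lambda\ge-\Lambda$. It therefore suffices to find a value of $\Lambda$ to which Lemma 5.3 applies.

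Fix $k\in\mathcal E$ and put $\ell_j=\operatorname{Lip}(k\cdot\omega_j)$. Eq. (4) gives $\sum_j\ell_j^2\le2\kappa^2$. We apply Lemmas 5.4 and 5.5 with $L=\sqrt2\kappa$.

**Case $p\ge3/2$.** Lemma 5.4 gives distinct rates of each $k\cdot\omega_j$ with $\operatorname{Re}\rho_j\le C\ell_j^2$ and $\operatorname{Re}\rho_j'\le C$. So $k$ is $\Lambda$-visible for

$$\Lambda=2\kappa+2C\kappa^2+C+2E_2,$$

which does not depend on $d$. The first bound in Lemma 3.2 gives $N^\star\le d^C$.

**Case $p<3/2$.** Let $\mathcal B_j$ be the set in Lemma 5.5 for $h=k\cdot\omega_j$. Then

$$\sum_{n\in\bigcup_j\mathcal B_j}\frac1n\le C\sum_j\ell_j\le C\kappa\sqrt{2q}.$$

Take $K=\lceil\exp(C\kappa\sqrt{2q})\rceil+1$. Since $\sum_{n\le K}1/n>\log K$, some $n\le K$ lies in none of the sets $\mathcal B_j$. The frequency $nk$ is then $\Lambda$-visible for

$$\Lambda=2\kappa K^2+(q+1)CK^3+2E_2\le e^{C'\sqrt q}.$$

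The second bound in Lemma 3.2 gives $N^\star\le\exp(Cd^{3/2})$. ∎
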